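\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}
\begin{document}
\title{A short proof that revised Datalog does not capture substructure-closed PTIME}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revised Datalog and substructure-closed PTIME}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Feng's theorem that, on unordered finite structures, some substructure-closed problem in PTIME is definable neither in revised Datalog nor in LFP. Our problem asks whether every cycle of a graph contains at least half of the vertices. The proof compares two graphs that differ by one isolated vertex.
\end{abstract}

\section{Introduction}
Datalog is the basic language of recursive database queries. Its queries are computable in polynomial time and preserved under extensions, even when input relations may be negated. Afrati, Cosmadakis and Yannakakis showed that these two properties do not suffice for definability in Datalog~\cite{afrati}. Dawar and Kreutzer found a homomorphism-closed problem that is definable in least fixpoint logic (LFP) but not in Datalog~\cite{dawarkreutzer}. One may therefore ask whether a stronger logic defines all PTIME problems with a given closure property.

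Revised Datalog (Datalog$^r$) admits universally quantified intensional atoms in rule bodies. Feng and Zhao proved that it is exactly as expressive as LFP on finite structures~\cite[Theorem~2]{fengzhao}. The main theorem of Feng~\cite{feng} says that Datalog$^r$ misses some substructure-closed problem in PTIME. Its proof encodes an EXPTIME problem on perfect binary trees, using Lindell's analysis of invariant relations~\cite{lindell}. It then translates programs on these trees into programs on exponentially smaller structures and applies the time hierarchy theorem. The theorem also follows from a result of Atserias, Bulatov and Dawar~\cite{abd}: solvability of linear equations over $\mathbb{Z}_2$, presented as a constraint satisfaction problem, is not definable in LFP even with counting. That route needs a Cai--F\"urer--Immerman-type construction~\cite{cfi} and a pebble game over graphs of large tree-width.

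In this paper we prove the same theorem with the class
\[
\mathcal{K}=\{\mathbf{G}\mid \mathbf{G}\text{ is a graph in which every cycle contains at least half of the vertices}\}.
\]
Deleting vertices creates no cycles and only lowers the threshold, so $\mathcal{K}$ is closed under substructures. A $k$-cycle with $k$ isolated vertices is in $\mathcal{K}$, and a $k$-cycle with $k+1$ isolated vertices is not (Fig.~\ref{fig-idea}). For large $k$, a given formula cannot notice the extra vertex. This is Lemma~\ref{lem-twins}, the only lemma we need. We prove it directly for Datalog$^r$ and LFP together, without games, normal forms or a hierarchy theorem.

\begin{figure}
\centering
\begin{tikzpicture}[font=\footnotesize]
\draw (90:0.7)--(162:0.7)--(234:0.7)--(306:0.7)--(18:0.7)--cycle;
\foreach \t in {18,90,162,234,306} \fill (\t:0.7) circle (2pt);
\foreach \x in {1.6,2.2,2.8,3.4,4.0,5.0} \fill (\x,0) circle (2pt);
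\node at (5.0,0.3) {$w$};
\draw[dashed,rounded corners] (-1,-0.85) rectangle (4.5,0.95);
\node at (2.8,-0.5) {$\mathbf{B}-w\in\mathcal{K}$};
\node at (6.3,0) {$\mathbf{B}\notin\mathcal{K}$};
\end{tikzpicture}
\caption{The two graphs compared in the proof, for $k=5$.\label{fig-idea}}
\end{figure}

Lemma~\ref{lem-twins} is not new in substance. It is a form of the classical fact that fixpoint logic cannot count, which goes back to Chandra and Harel~\cite{chandraharel} and is usually proved by pebble games~\cite{ebbinghaus}. Its first-order version for graphs appears in~\cite[Lemma~2.3]{verbitsky}, twins in general structures are studied in~\cite{pikhurko}, and its quantifier step is the Tarski--Vaught argument. Dummy elements, and the use of a size inequality to obtain closure under substructures, already occur in~\cite{feng}. Our contribution is the choice of $\mathcal{K}$, for which the inability to count is enough.

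Section~\ref{sec-pre} fixes notation. Section~\ref{sec-main} recalls Datalog$^r$ and proves the lemma and the theorem. Section~\ref{sec-concl} comments on the scope of the argument.

\section{Preliminaries}\label{sec-pre}
Structures are finite, nonempty and relational, with equality and no built-in order. Relations of arity $0$ are truth values. A \emph{substructure} of $\mathbf{B}$ is the restriction of $\mathbf{B}$ to a nonempty subset of its domain $B$, and $\mathbf{B}$ is an \emph{extension} of each of its substructures. We write $\mathbf{B}-w$ for the substructure on $B\setminus\{w\}$. A \emph{problem} is an isomorphism-closed class of structures over one vocabulary. A \emph{graph} is an $\{E\}$-structure in which the binary relation $E$ is symmetric and irreflexive. Cycles are simple and have at least three vertices.

We allow simultaneous fixpoints, so that one definition covers both logics. The notation $\varphi(\bar{x})$ means that the free variables of $\varphi$ are among $\bar{x}$.

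\begin{definition}\label{def-fix}
\emph{Fixpoint formulas} are built from atomic formulas by $\neg$, $\wedge$, $\exists$ and the following rule. Let $S$ be a system
\[
X_j\bar{y}_j\leftarrow\psi_j(\bar{x},\bar{y}_j)\qquad(1\leq j\leq s),
\]
where the $\psi_j$ are fixpoint formulas in which the relation symbols $X_1,\dots,X_s$ occur only positively. If $X_i\bar{z}$ is an atom with variables among $\bar{x}$, then $\varphi(\bar{x})=(S,X_i)\bar{z}$ is a fixpoint formula, in which the $X_j$ and $\bar{y}_j$ are bound.
\end{definition}

Given a structure $\mathbf{B}$ and values $\bar{a}$ for $\bar{x}$, the \emph{stages} $\mathbf{B}_0,\mathbf{B}_1,\dots$ of $S$ are the expansions of $\mathbf{B}$ defined by
\begin{equation}\label{eq-stages}
X_j^{\mathbf{B}_0}=\emptyset,\qquad
X_j^{\mathbf{B}_{n+1}}=\{\bar{b}\mid\mathbf{B}_n\models\psi_j[\bar{a},\bar{b}]\}.
\end{equation}
We put $\mathbf{B}\models\varphi[\bar{a}]$ iff $\mathbf{B}_n\models X_i\bar{z}\,[\bar{a}]$ for some $n$. The logic LFP consists of the fixpoint formulas in which every system has $s=1$.

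Isomorphisms preserve the truth of formulas. Hence, by~\eqref{eq-stages} and induction on $n$, an automorphism of $\mathbf{B}$ that fixes $\bar{a}$ pointwise is an automorphism of every stage $\mathbf{B}_n$.

\section{Datalog$^r$ on a substructure-closed problem}\label{sec-main}
\subsection{Programs as fixpoint formulas}

\begin{definition}[\cite{feng,fengzhao}]
A $\mathrm{Datalog}^r$ program $\mathrm{\Pi}$ consists of finitely many rules $P\bar{t}\leftarrow\alpha_1,\dots,\alpha_m$. The relation symbols to the left of the arrows are \emph{intensional}. Each $\alpha_i$ is an atom, the negation of an atom whose symbol is not intensional, or a formula $\forall\bar{u}\,R\bar{u}\bar{v}$ with $R$ intensional.
\end{definition}

A program is evaluated by starting with empty intensional relations and repeatedly applying all rules in parallel. The Datalog$^r$ formula $(\mathrm{\Pi},P)\bar{z}$ says that $\bar{z}$ eventually enters $P$. This is the iteration~\eqref{eq-stages} for the system that has, for each intensional $P$, the line
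\[
P\bar{y}\leftarrow\bigvee_{(P\bar{t}\,\leftarrow\,\alpha_1,\dots,\alpha_m)\in\mathrm{\Pi}}
\exists\bar{v}\,(\bar{y}=\bar{t}\wedge\alpha_1\wedge\dots\wedge\alpha_m),
\]
where $\bar{y}$ is fresh and $\bar{v}$ lists the free variables of the rule. Thus every Datalog$^r$ formula is a fixpoint formula.

\subsection{Deleting an element with many twins}
An element $u\neq w$ is a \emph{twin} of $w$ in $\mathbf{B}$ if the transposition $(u\,w)$ is an automorphism of $\mathbf{B}$. For example, any two isolated vertices of a graph are twins.

\begin{lemma}\label{lem-twins}
For every fixpoint formula $\varphi(\bar{x})$ there is a number $k\geq1$ such that, whenever $w$ has at least $k$ twins in a structure $\mathbf{B}$ and $\bar{a}$ is a tuple from $B\setminus\{w\}$,
\[
\mathbf{B}\models\varphi[\bar{a}]\quad\text{iff}\quad\mathbf{B}-w\models\varphi[\bar{a}].
\]
\end{lemma}
\begin{proof}
We use induction on $\varphi$, for all vocabularies at once. For an atomic formula take $k=1$. Otherwise, let $l$ be the largest of the numbers obtained for the immediate subformulas of $\varphi$, and take $k=l+|\bar{x}|$. Then at least $l$ twins $u$ of $w$ do not occur in $\bar{a}$, and for each of them the automorphism $(u\,w)$ fixes $\bar{a}$. The cases $\neg$ and $\wedge$ are immediate.

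Let $\varphi=\exists y\,\psi(\bar{x},y)$. If $w$ is a witness for $y$ in $\mathbf{B}$, then so is any of these twins $u$. So we need only consider witnesses $b\neq w$, and for them the induction hypothesis gives $\mathbf{B}\models\psi[\bar{a},b]$ iff $\mathbf{B}-w\models\psi[\bar{a},b]$.

Let $\varphi=(S,X_i)\bar{z}$, with immediate subformulas $\psi_1,\dots,\psi_s$. Let $\mathbf{B}_n$ and $\mathbf{A}_n$ be the stages of $S$ for $\bar{a}$ on $\mathbf{B}$ and on $\mathbf{B}-w$, respectively. Since $\bar{a}$ avoids $w$, it suffices to show that $\mathbf{A}_n=\mathbf{B}_n-w$ for all $n$. This holds for $n=0$; assume it for $n$. The transpositions above fix $\bar{a}$, so they are automorphisms of $\mathbf{B}_n$. Thus $w$ has at least $l$ twins in $\mathbf{B}_n$, and the induction hypothesis for $\psi_j$ gives
\[
\mathbf{B}_n\models\psi_j[\bar{a},\bar{b}]\quad\text{iff}\quad\mathbf{A}_n\models\psi_j[\bar{a},\bar{b}]
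\]
for all $j$ and all $\bar{b}$ from $B\setminus\{w\}$. By~\eqref{eq-stages}, $\mathbf{A}_{n+1}=\mathbf{B}_{n+1}-w$. \qed
\end{proof}

\subsection{Nondefinability results}

\begin{theorem}\label{thm-main}
The class $\mathcal{K}$ of graphs in which every cycle contains at least half of the vertices is closed under substructures and is in $\mathrm{PTIME}$. It is definable neither in $\mathrm{Datalog}^r$ nor in $\mathrm{LFP}$.
\end{theorem}
\begin{proof}
Let $\mathbf{H}$ be a substructure of $\mathbf{G}\in\mathcal{K}$. Then $\mathbf{H}$ is a graph. Each of its cycles is a cycle of $\mathbf{G}$, and so has at least $|G|/2\geq|H|/2$ vertices. Hence $\mathbf{H}\in\mathcal{K}$.

To decide $\mathcal{K}$ in polynomial time, first check that the input $\mathbf{G}$ is a graph. For each edge, use breadth-first search to find the distance $d\leq\infty$ between its ends when that edge is removed. The shortest cycle through the edge, if any, has $d+1$ vertices. Accept iff $d+1\geq|G|/2$ for every edge.

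Suppose that a fixpoint sentence $\varphi$ defines $\mathcal{K}$. Take $k$ from Lemma~\ref{lem-twins}, increased if necessary so that $k\geq3$. Let $\mathbf{B}$ consist of a $k$-cycle and $k+1$ isolated vertices, and let $w$ be one of the latter. Then $w$ has $k$ twins, so $\mathbf{B}$ and $\mathbf{B}-w$ agree on $\varphi$. But the unique cycle contains $k$ of the $2k$ vertices of $\mathbf{B}-w$, and only $k$ of the $2k+1$ vertices of $\mathbf{B}$. So $\mathbf{B}-w\in\mathcal{K}$ and $\mathbf{B}\notin\mathcal{K}$, a contradiction. \qed
\end{proof}

The corollary drawn in~\cite{feng} follows as well. Write $\mathcal{L}[\mathrm{E}]$ for the extension-closed problems in a logic or complexity class $\mathcal{L}$.

\begin{corollary}
$\mathrm{Datalog}^r[\mathrm{E}]=\mathrm{LFP}[\mathrm{E}]\subsetneq\mathrm{PTIME}[\mathrm{E}]$.
\end{corollary}
\begin{proof}
The equality holds because the two logics define the same problems~\cite[Theorem~2]{fengzhao}; this is our only use of that result. The inclusion holds because the stages~\eqref{eq-stages} stabilize after polynomially many steps. The complement of $\mathcal{K}$ among all $\{E\}$-structures is in $\mathrm{PTIME}[\mathrm{E}]$. It is not in LFP, by Theorem~\ref{thm-main} and closure of LFP under negation. \qed
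\end{proof}

\section{Conclusion}\label{sec-concl}
Closure under substructures does not stop a problem from comparing the length of a cycle with the size of the domain, and neither Datalog$^r$ nor LFP can make this comparison. This gives Feng's theorem with an explicit problem over one binary relation.

The argument does not extend to logics with counting, for which Lemma~\ref{lem-twins} is false. Nor does it address the question in~\cite{feng} of whether LFP misses a homomorphism-closed problem in PTIME. The deeper result of~\cite{abd} covers both, since the complement of a constraint satisfaction problem is closed under homomorphisms.

\begin{thebibliography}{11}

\bibitem{afrati}
Afrati, F., Cosmadakis, S.S., Yannakakis, M.: On Datalog vs.\ polynomial time. J. Comput. Syst. Sci. \textbf{51}(2), 177--196 (1995)

\bibitem{abd}
Atserias, A., Bulatov, A., Dawar, A.: Affine systems of equations and counting infinitary logic. Theor. Comput. Sci. \textbf{410}(18), 1666--1683 (2009)

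\bibitem{cfi}
Cai, J.-Y., F\"urer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica \textbf{12}(4), 389--410 (1992)

\bibitem{chandraharel}
Chandra, A., Harel, D.: Structure and complexity of relational queries. J. Comput. Syst. Sci. \textbf{25}(1), 99--128 (1982)

\bibitem{dawarkreutzer}
Dawar, A., Kreutzer, S.: On Datalog vs.\ LFP. In: ICALP 2008, Part II. LNCS, vol.~5126, pp. 160--171. Springer (2008)

\bibitem{ebbinghaus}
Ebbinghaus, H.-D., Flum, J.: Finite Model Theory. Springer (1995)

\bibitem{feng}
Feng, S.: The expressive power of revised Datalog on problems with closure properties. arXiv:1403.6611

\bibitem{fengzhao}
Feng, S., Zhao, X.: The complexity and expressive power of second-order extended logic. Studies in Logic \textbf{5}(1) (2012). Numbering as in arXiv:2209.04837

\bibitem{lindell}
Lindell, S.: An analysis of fixed-point queries on binary trees. Theor. Comput. Sci. \textbf{85}(1), 75--95 (1991)

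\bibitem{pikhurko}
Pikhurko, O., Verbitsky, O.: Descriptive complexity of finite structures: saving the quantifier rank. arXiv:math/0305244

\bibitem{verbitsky}
Verbitsky, O., Zhukovskii, M.: Tight bounds on the asymptotic descriptive complexity of subgraph isomorphism. arXiv:1802.02143

\end{thebibliography}
\end{document}
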